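# Mode Capacity and MMD Approximation Rate of Bounded-Order Mixed IQP-QCBMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed IQP-QCBM is a weighted mixture of $L$ instantaneous quantum polynomial-time circuits, called branches. Lee and Kim showed that one branch per support string represents any target, and observed that the best trained mixtures divide the modes of the data among their branches. We determine how far their construction can be improved in the low-body maximum mean discrepancy (MMD) used for training. Our lower bounds hold for every fixed gate order $k\ge2$ and all large system sizes $n$, with arbitrary angles and arbitrarily many hidden qubits in each branch. For polynomial $L$, the worst-case $\mathrm{MMD}^2$ is $\Theta(1/L)$, the rate obtained by storing $L$ samples. For a target made of $K\le\mathrm{poly}(n)$ generic blobs, in the limit of small noise and loss $o(1/K)$, one branch holds exactly $2^{k-1}$ modes. A two-body mixture then needs $(1-o(1))K/2$ branches, and $\lceil K/2\rceil$ suffice. In the same regime mode separation is forced, whatever the number of branches. It also follows that, for fixed $a\ge 1$, the gate order $a+2$ used to compile $2^a$ branches into one circuit is optimal.

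## I. Introduction

Quantum circuit Born machines (QCBMs) built from instantaneous quantum polynomial-time (IQP) circuits can be trained classically, because their MMD loss is a weighted sum over efficiently estimable correlators [1–3]. Hidden qubits make them universal when gates of unbounded order are allowed [4]. A more economical extension is a mixture of two-body circuits, which can itself be compiled into one IQP circuit with ancillas [5].

Lee and Kim [6] studied the weighted form of this mixture. They represented every distribution $p$ with $|\operatorname{supp}p|$ deterministic branches and asked whether far fewer structured branches can suffice. They proved that beating the best single circuit requires some diversity among the branches. They also found numerically that the best mixtures exhibit *mode separation*, with each branch specializing to part of the target.

These results leave considerable room. A two-body branch has about $n^2/2$ angles, as many as there are bits in $n/2$ strings, and the loss sees mainly low-body statistics. Two questions follow: how fast can the loss decrease with the branch count, and how many modes can one branch hold?

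For the first question, we prove that the worst-case $\mathrm{MMD}^2$ is $\Theta(1/L)$ for fixed gate order, polynomial $L$, and large $n$. The upper bound is Maurey's sampling argument [7]; Crognaletti *et al.* give a version that works from circuit moments [8]. Our contribution is the lower bound. It holds for blob targets of the kind used in Refs. [1, 6], with random centers and any fixed noise rate below $1/2$.

For the second question, we obtain an exact answer for generic modes at small noise. A branch with $k$-body gates holds $2^{k-1}$ of them, and further hidden qubits do not help. On these targets, every mixture with loss $o(1/K)$ is therefore mode separated, and for two-body branches the construction of Ref. [6] can be improved by a factor of two and asymptotically no more.

The closest classical result is that a mixture of $L$ product distributions has at most $L$ strong modes [9]. That argument does not cover interference or approximation in MMD. On the quantum side, Kurkin *et al.* encode two strings in one IQP state and raise the possibility of encoding more [4]. Xu *et al.* approximate weakly coupled two-body circuits in MMD by a mean-field sampler [10]. That sampler mixes exponentially many product distributions, so it does not bound the number of modes. We know of no earlier lower bound on the MMD rate in $L$ for this model.

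Section II defines the model and the targets. Section III treats the approximation rate and branch diversity, and Sec. IV the exact capacity. Sections V and VI contain the discussion and conclusion. The longer proofs are in the appendices.

## II. Mixed IQP-QCBM and generic targets

### A. Branches and the low-body MMD

We write strings as $x\in\{\pm1\}^n$. An *order-$k$ branch* is the distribution of the first $n$ Pauli-$Z$ outcomes of

$$
\exp\Big(i\sum_{G\subseteq[N],\,|G|\le k}\theta_GX_G\Big)|0\rangle^{\otimes N},
$$

where $N\ge n$ and the real angles are arbitrary. The other $N-n$ qubits are hidden. A mixture is $Q=\sum_{\ell=1}^L\pi_\ell q_\ell$, with branches $q_\ell$ and any probability weights $\pi_\ell$. The model of Ref. [6] is the case $k=2$, $N=n$. Our lower bounds apply to every interaction graph, while our constructions use the complete graph.

With $z_A(q)=\mathbb E_q\prod_{j\in A}x_j$, the loss is [2, 6]

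$$
\mathrm{MMD}^2(q,q')=\sum_{A\subseteq[n]}w_A\big(z_A(q)-z_A(q')\big)^2,\qquad w_A=p_\sigma^{|A|}(1-p_\sigma)^{n-|A|}.
$$

We work in the low-body regime, where $np_\sigma$ stays in a fixed compact subinterval of $(0,\infty)$. The branch diversity of Ref. [6] is

$$
D_{\rm branch}^2=\sum_\ell\pi_\ell\,\mathrm{MMD}^2(q_\ell,Q).
$$

### B. Generic blobs

Centers $c_1,\dots,c_K\in\{\pm1\}^n$ are *generic* if

$$
\Big|\frac1n\sum_{j=1}^n\prod_{u\in I}c_{uj}\Big|\le\gamma:=n^{-1/3}\qquad\text{for all }I\subseteq[K],\ 1\le|I|\le\log n. \tag{1}
$$

Throughout, $K\le n^\kappa$ for a fixed integer $\kappa\ge1$. By Hoeffding's inequality, independent uniform centers violate Eq. (1) with probability at most $2(K+1)^{\log n}e^{-n^{1/3}/2}$, which tends to zero.

The *blob* $B_u$ is obtained by flipping each bit of $c_u$ independently with probability $\eta<1/2$. The target is

$$
P=\frac1K\sum_{u=1}^KB_u,
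$$

with generic centers, and we put $\rho=1-2\eta$. At $\eta=0$, this is the empirical distribution of $K$ generic training strings.

Constants $c,C,C_0>0$ may depend on $k$, $\kappa$, and the range of $np_\sigma$. The notation $o(1)$ refers to $n\to\infty$, uniformly in $N$, the angles, $K$, and the generic centers.

### C. Mode masses

Set $R=2^{k+1}$ and $d=3\kappa R$. Define the overlap with mode $u$ and the *mass* of that mode by

$$
o_u(x)=\frac1n\sum_jc_{uj}x_j,\qquad \mu_u^q=\mathbb E_q\,o_u^{2d}.
$$

Write $\mu^q(S)=\sum_{u\in S}\mu^q_u$. The masses are linear in $q$, and the following lemma, proved in Appendix A, connects them to the loss.

**Lemma 1 (The loss controls the masses).** *For large $n$:*

1. *$\sum_uo_u(x)^d\le1+o(1)$ for every $x$. In particular, $\mu^q([K])\le1+o(1)$.*
2. *For $r\in\{2d,2d+1\}$ and any distributions $q,q'$,*
$$\sum_u(\mathbb E_qo_u^r-\mathbb E_{q'}o_u^r)^2\le C_0\,\mathrm{MMD}^2(q,q').$$
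3. *$\rho^{2d}/K\le\mu_u^P\le2/K$ for every $u$.*

## III. Approximation rate and branch diversity

### A. Packing modes into a branch

We begin with the constructions that the lower bounds will match. They are instances of the controlled-rotation and two-string encodings of Refs. [4, 5].

**Proposition 1 (Packing).** *For $0\le r\le k-1$, a uniform mixture of any $2^r$ blobs is an order-$k$ branch with $r$ hidden qubits. Without hidden qubits, a two-body branch reproduces the uniform mixture of two blobs at Hamming distance $h\ge1$ with $\ell_1$ error at most $[4\eta(1-\eta)]^{h/2}$.*

*Proof.* Label the centers by the $X$ eigenvalues $v\in\{\pm1\}^r$ of the hidden qubits. Apply $e^{i\theta_j(v)X_j}$ with $\cos2\theta_j(v)=\rho c_{vj}$. The Walsh expansion of $\theta_j$ gives gates of order at most $r+1$, and tracing out the hidden qubits averages over $v$.

For the second claim, let the centers $c,c'$ differ on $S$, and put $t=\sum_{j\in S}(1-X_j)/2$. Since $t^2\equiv(t\bmod2)\pmod4$,

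$$
e^{i\pi X_S/4}=e^{i\pi/4}e^{-i\pi t^2/2},
$$

which is a two-body IQP circuit. Together with one-body rotations it prepares $(|c\rangle+i|c'\rangle)/\sqrt2$. Now rotate every qubit by $\theta$ with $\sin^2\theta=\eta$. The interference term has $\ell_1$ norm at most $\sum_x\sqrt{B(x)B'(x)}=[4\eta(1-\eta)]^{h/2}$, where $B,B'$ are the two blobs. ∎

Thus $P$ is represented exactly by at most $K/2^{k-1}+k-1$ order-$k$ branches, with the leftover modes grouped by binary expansion. In the model of Ref. [6], $\lceil K/2\rceil$ branches give exponentially small loss for fixed $\eta<1/2$, and zero loss at $\eta=0$.

### B. Bounded capacity at every noise rate

**Theorem 1 (Bounded capacity).** *There is $\alpha=\alpha(k)>0$ such that, for generic centers, every order-$k$ branch $q$ and every integer $T\ge1$ admit a set $J$ with $|J|\le T$ and*

$$
\mu^q([K]\setminus J)\le CT^{-\alpha}+o(1).
$$

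*Proof sketch.* In the $X$ basis the state is a polynomial phase of degree $k$. The total mass of the light modes is the correlation of such a phase with an almost randomly signed sum of mode amplitudes. Applying Cauchy–Schwarz over $k+1$ blocks of qubits removes the phase. The remaining terms are small because every block can identify the mode, while a light mode rarely survives the resampling of a block. Appendix B gives the full proof.

**Theorem 2 (Branch count and diversity).** *Fix $\eta<1/2$. There is $c>0$, depending also on $\eta$, such that for large $n$ every mixture of order-$k$ branches with $\mathrm{MMD}^2(P,Q)<c/K$ satisfies*

$$
L\ge cK,\qquad D_{\rm branch}^2\ge c-C/K.
$$

*Proof.* Put $\zeta=\rho^{2d}$. Theorem 1 gives a constant $T$ and sets $J_\ell$ of size at most $T$ such that $q_\ell$ has mass at most $\zeta/4$ outside $J_\ell$. Suppose that $\mathrm{MMD}^2(P,Q)<\zeta^2/(16C_0K)$. By Lemma 1,

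$$
\|\mu^Q-\mu^P\|_2<\frac{\zeta}{4\sqrt K},\qquad\text{so}\qquad|\mu^Q(S)-\mu^P(S)|<\frac\zeta4\quad\text{for all }S.
$$

For $S=[K]\setminus\bigcup_\ell J_\ell$ this gives $\zeta|S|/K<\zeta/2$. Hence $LT>K/2$.

Taking $S=[K]$ gives $\mu^Q([K])>3\zeta/4$, and therefore $\sqrt T\sum_\ell\pi_\ell\|\mu^{q_\ell}\|_2\ge\zeta/2$. Also $\|\mu^Q\|_2\le3/\sqrt K$. Lemma 1 and the variance identity yield

$$
C_0D_{\rm branch}^2\ge\sum_\ell\pi_\ell\|\mu^{q_\ell}\|_2^2-\|\mu^Q\|_2^2\ge\frac{\zeta^2}{4T}-\frac9K.\qquad∎
$$

The diversity floor of Ref. [6] is $D_{\rm branch}\ge\Delta_{\text{anc-free}}-\mathrm{MMD}(P,Q)$, where $\Delta_{\text{anc-free}}$ is the best single-circuit MMD. For random centers, the uniform distribution already has expected $\mathrm{MMD}^2$ at most $1/K$. That floor is therefore $O(K^{-1/2})$ on average, whereas Theorem 2 requires constant diversity once $K$ is large.

### C. The optimal rate

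**Corollary 1 (Approximation rate).** *For fixed $k\ge2$ and $\kappa$, all large $n$, and $1\le L\le n^\kappa$,*

$$
\frac cL\le\sup_p\,\inf_Q\,\mathrm{MMD}^2(p,Q)\le\frac1{2^{k-1}L},
$$

*where $p$ ranges over all distributions and $Q$ over mixtures of $L$ order-$k$ branches. For $k=2$, both bounds also hold without hidden qubits.*

*Proof.* The empirical distribution of $M$ independent samples from $p$ has expected loss $\sum_Aw_A(1-z_A(p)^2)/M\le1/M$. Take $M=2^{k-1}L$ and apply Proposition 1 with $\eta=0$.

For the lower bound, apply Theorem 2 with $\eta=0$ and exponent $\kappa+1$, and let $c_1\le1$ be its constant. Choose $K=\lfloor L/c_1\rfloor+1$ generic strings. Then $L<c_1K$, so the loss is at least $c_1/K\ge c_1^2/(2L)$. ∎

## IV. Exact capacity and the need for mode separation

### A. Capacity of one branch

**Theorem 3 (Exact capacity).** *For every $\delta>0$ there is $\varepsilon>0$ such that the following holds for large $n$ and generic centers. If an order-$k$ branch satisfies $\mu^q([K])\ge1-\varepsilon$, then some set $J$ satisfies*

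$$
|J|\le2^{k-1},\qquad\mu^q([K]\setminus J)\le\delta.
$$

By Proposition 1, the number $2^{k-1}$ cannot be reduced.

*Proof sketch.* All $X$-basis amplitudes have equal modulus. This forces at most two modes to be present at a typical $X$-basis string. On a random subcube, a phase of degree $k-1$ detects whether a mode is present, and a phase of degree $k-2$ detects whether it is one of a pair. Each mode therefore occupies a fraction at least $2^{1-k}$ of the subcube alone, or shares a fraction at least $2^{2-k}$. Appendix C gives the full proof.

### B. Consequences for the mixture

Call a branch *$\delta$-concentrated on $J$* if, with probability at least $1-\delta$, its output lies within Hamming distance $\delta n$ of some $c_u$ with $u\in J$.

**Theorem 4 (Forced mode separation).** *For every $\delta\in(0,1/2)$ there is $\varepsilon>0$ such that the following holds for large $n$ and $\eta\le\varepsilon$. If a mixture of any number $L$ of order-$k$ branches has $\mathrm{MMD}^2(P,Q)\le\varepsilon/K$, then:*

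1. *branches of total weight at least $1-\delta$ are each $\delta$-concentrated on at most $2^{k-1}$ modes;*
2. *$L\ge(1-\delta)K/2^{k-1}$.*

*Proof.* Put $\delta'=\delta^2/4$, and let $\varepsilon'\le\delta'$ be supplied by Theorem 3 for $\delta'$. Consider $\Phi=\sum_uo_u^{2d+1}$. By Lemma 1, for each $u$,

$$
o_u^{2d+1}+o_u^{2d}-1-o(1)\le\Phi\le1+o(1).
$$

We have $1-t^r\le r(1-t)$ on $[-1,1]$ and $\mathbb E_{B_u}(1-o_u)=2\eta$. These bound $\mathbb E_P\Phi$ from below, and Lemma 1 then gives

$$
\mathbb E_Q\Phi\ge1-(8d+2)\eta-\sqrt{C_0\varepsilon}-o(1).
$$

For small $\varepsilon$ and large $n$, Markov's inequality shows that branches of total weight at least $1-\delta'$ have $\mathbb E_{q_\ell}\Phi\ge1-\varepsilon'$. Call these branches good. Each has total mass at least $1-\varepsilon'$, so Theorem 3 supplies a set $J_\ell$.

For a good branch, $\mathbb E\sum_{u\in J_\ell}o_u^{2d+1}\ge1-2\delta'$. The sum is at most $(1+o(1))Y$, where $Y=\max(0,\max_{u\in J_\ell}o_u)$. Thus $\mathbb EY\ge1-3\delta'$ and $\Pr(Y<1-2\delta)\le3\delta'/(2\delta)\le\delta$. This proves the first claim.

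Let $S$ consist of the modes lying in no good branch's $J_\ell$. Then $\mu^Q(S)\le3\delta'$, so

$$
\rho^{2d}|S|/K\le3\delta'+\sqrt{C_0\varepsilon}.
$$

For small $\varepsilon$, the right side is at most $\delta^2$ and $\rho^{2d}\ge1/2$. Hence $|S|\le\delta K$, which proves the second claim. ∎

The Walsh–Hadamard compilation of Refs. [5, 6] turns $2^a$ equally weighted two-body branches into one circuit of order $a+2$.

**Corollary 2 (Optimal compiled order).** *Fix $a\ge1$. For large $n$, some uniform mixture of $2^a$ ancilla-free two-body branches has $\mathrm{MMD}^2$ at least $c(a)>0$ from every IQP circuit of order at most $a+1$, with any number of ancillas.*

*Proof.* By Proposition 1, the uniform distribution on $K=2^{a+1}$ generic strings is such a mixture. Apply Theorem 4 with $k=a+1$, $L=1$, and $\delta=1/4$. ∎

### C. The role of small noise

The noise restriction in Theorem 4 cannot be removed when hidden qubits are allowed.

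**Proposition 2 (Larger capacity at high noise).** *If $\sin^2(\pi/8)\le\eta<1/2$, a uniform mixture of any four blobs is a single two-body branch with hidden qubits.*

*Proof.* Label the centers by the $X$-basis states $v\in\{0,1\}^2$ of two hidden qubits. For each $j$, there are bits $e_0,\dots,e_3$ with $c_{vj}=(-1)^{e_0+e_1v_1+e_2v_2+e_3v_1(1-v_2)}$. Set

$$
2\theta_j(v)=\frac\pi4+\pi(e_0+e_1v_1+e_2v_2)+\frac\pi2e_3(v_1-v_2).
$$

This angle is affine in $v$, so it requires only two-body gates, and $\cos2\theta_j(v)=c_{vj}/\sqrt2$. Couple qubit $j$ to one further hidden qubit of its own, with an angle $\beta$ satisfying $\cos2\beta=\sqrt2\rho\le1$. Conditional on $v$, the bits are independent with means $\rho c_{vj}$. ∎

## V. Discussion

The results show that the number of angles is a poor guide to how many unrelated modes a circuit can represent. For example, the Walsh-sparse compilation of Ref. [5] has gate order three for any number of ancillas, and so encodes exponentially many branches. By Theorem 4 it nevertheless stays at constant MMD from the uniform distribution on five generic strings.

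Genericity is essential. Applying the two-string construction independently to $r$ blocks of qubits gives one two-body circuit with $2^r$ modes. Those modes satisfy short multiplicative relations, which Eq. (1) excludes. Our bounds therefore leave room for large savings on structured data.

The statements are asymptotic and concern representation. The constants are poor, Theorem 3 uses compactness, and no numerical bound follows for the 16-bit experiments of Ref. [6]. We have not determined how the constant in Corollary 1 depends on $k$ and $\kappa$, or the exact capacity at a fixed positive noise rate. In particular, it remains open whether the two-body capacity equals two for every $\eta<\sin^2(\pi/8)$.

## VI. Conclusion

At fixed gate order and polynomial branch count, mixed IQP-QCBMs have the same worst-case low-body MMD rate as a stored list of samples. On generic blobs with small noise, a loss of $o(1/K)$ forces the branches to divide the modes, at most $2^{k-1}$ to a branch. For these targets, the universality construction of Lee and Kim is asymptotically within a factor of two of the best two-body mixture, and the mode separation they observed is necessary.

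## References

1. E. Recio-Armengol, S. Ahmed, and J. Bowles, *Train on classical, deploy on quantum: scaling generative quantum machine learning to a thousand qubits*, arXiv:2503.02934.
2. M. S. Rudolph *et al.*, *Trainability barriers and opportunities in quantum generative modeling*, npj Quantum Inf. **10**, 116 (2024).
3. S. Lerch *et al.*, *IQP Born machines under data-dependent and agnostic initialization strategies*, arXiv:2603.14576.
4. A. Kurkin, K. Shen, S. Pielawa, H. Wang, and V. Dunjko, *Note on the universality of parameterized IQP circuits with hidden units for generating probability distributions*, arXiv:2504.05997.
5. J. Slim, S. Monaco, F. Rehm, D. Krücker, and K. Borras, *An IQP Born machine for calorimeter image generation at 64 qubits with compiled-IQP deployment*, arXiv:2605.27735.
6. Y. Lee and H. Kim, *Trainability and mode separation of mixed IQP-QCBMs*, arXiv:2607.27883.
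7. G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–1981).
8. G. Crognaletti *et al.*, *Train classically, deploy classically: spoofing quantum generative modeling?*, arXiv:2612.00529.
9. G. Montúfar and J. Morton, *When does a mixture of products contain a product of mixtures?*, arXiv:1206.0387.
10. J. Xu, C. Li, D. Zeng, and Q. Zhao, *Trained IQP Born machines are classically sampleable at their training precision*, arXiv:2612.25784.
11. L. Babai, N. Nisan, and M. Szegedy, *Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs*, J. Comput. Syst. Sci. **45**, 204 (1992).
12. R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chap. 9.
13. E. Friedgut, G. Kalai, and A. Naor, *Boolean functions whose Fourier transform is concentrated on the first two levels*, Adv. Appl. Math. **29**, 427 (2002).
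14. P. Amireddy, A. R. Behera, M. Paraashar, S. Srinivasan, and M. Sudan, *Local correction of linear functions over the Boolean cube*, STOC (2024).

## Appendix A: Mode masses and mode amplitudes

### 1. Proof of Lemma 1

Suppose that $K$ vectors satisfy $\|y_u\|^2\le\Lambda$ and $|\langle y_u,y_v\rangle|\le\tau$ for $u\ne v$. Their Gram matrix has norm at most $\Lambda+K\tau$, so

$$
\sum_u|\langle y_u,g\rangle|^2\le(\Lambda+K\tau)\|g\|^2. \tag{A1}
$$

For a uniform tuple $\mathbf j\in[n]^r$, put $y_u(\mathbf j)=\prod_{t=1}^rc_{uj_t}$. Genericity gives

$$
\Big|\mathbb E_{\mathbf j}\prod_{u\in I}y_u(\mathbf j)\Big|\le\gamma^r\qquad(1\le|I|\le\log n). \tag{A2}
$$

*Part 1.* Apply Eq. (A1) with $r=d/2$ and $g(\mathbf j)=\prod_tx_{j_t}$. This gives $\sum_uo_u(x)^d\le1+K\gamma^{d/2}=1+o(1)$.

*Part 2.* Let $A(\mathbf j)$ be the set of indices occurring an odd number of times in $\mathbf j$. Put $g(\mathbf j)=z_{A(\mathbf j)}(q)-z_{A(\mathbf j)}(q')$. Then $\langle y_u,g\rangle=\mathbb E_qo_u^r-\mathbb E_{q'}o_u^r$.

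By symmetry, $\Pr[A(\mathbf j)=A]\le\binom n{|A|}^{-1}$, and this probability vanishes for $|A|>r$. For $|A|\le r$, the quantity $\binom n{|A|}w_A=\Pr[\mathrm{Bin}(n,p_\sigma)=|A|]$ is bounded below by a positive constant. Thus $\|g\|^2\le C\,\mathrm{MMD}^2(q,q')$, and Eq. (A1) applies.

*Part 3.* Jensen's inequality gives $\rho^{2d}\le\mathbb E_{B_u}o_u^{2d}\le1$. Under $B_v$ with $v\ne u$, the overlap $o_u$ is an average of $n$ independent signs and has mean at most $\gamma$ in modulus. Hence $0\le\mathbb E_{B_v}o_u^{2d}\le C(\gamma^{2d}+n^{-d})\le1/K$. Averaging over the blobs proves the claim. ∎

### 2. Mode amplitudes in the $X$ basis

Represent a state by its $X$-basis amplitudes on $s\in\{\pm1\}^N$, with squared norm $\mathbb E_s|\psi(s)|^2$. An order-$k$ IQP state is then $\psi(s)=e^{if(s)}$, where $f$ is a real polynomial of degree at most $k$. The operator $Z_j$ flips $s_j$.

From now on $\mathbf j$ is uniform in $[n]^d$, and $s^{\mathbf j}$ is obtained by flipping $s_{j_1},\dots,s_{j_d}$ in turn. Define

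$$
\phi_u(s)=\big(o_u(Z)^d\psi\big)(s)=\mathbb E_{\mathbf j}\,y_u(\mathbf j)\psi(s^{\mathbf j}).
$$

The Born rule and Eq. (A1), applied with $|\psi|=1$, give respectively

$$
\mathbb E_s|\phi_u(s)|^2=\mu_u,\qquad\|\phi(s)\|^2\le1+o(1)\le2\quad\text{for every }s. \tag{A3}
$$

We drop the superscript $q$ when only one branch is involved.

Let $\xi\in\{\pm1\}^K$ be uniform. For $r\le R$ and complex vectors $a_1,\dots,a_r$ of Euclidean norm at most $2$,

$$
\Big|\mathbb E_{\mathbf j}\prod_{t=1}^r\big(a_t\cdot y(\mathbf j)\big)-\mathbb E_\xi\prod_{t=1}^r(a_t\cdot\xi)\Big|\le(2\sqrt K)^R\gamma^d=o(1). \tag{A4}
$$

To see this, expand both products. Monomials with all multiplicities even agree, and Eq. (A2) bounds the rest.

### 3. Random subsets of qubits

Let $V\subseteq[N]$ contain each qubit independently with a fixed probability $\lambda>0$. Call $V$ *representative* if

$$
\Big|\frac1{\lambda n}\sum_{j\in V\cap[n]}\prod_{u\in I}c_{uj}-\mathbf 1_{I=\emptyset}\Big|\le2\gamma\qquad\text{for all }|I|\le\log n. \tag{A5}
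$$

By Eq. (1) and Hoeffding's inequality, this fails with probability at most $2(K+1)^{\log n}e^{-2\lambda^2n^{1/3}}=o(1)$.

## Appendix B: Proof of bounded capacity

We use two standard inequalities.

*Box inequality* [11]. Partition the coordinates into $k+1$ blocks, and draw independent uniform strings $s^{(0)},s^{(1)}$. For $\omega\in\{0,1\}^{k+1}$, let $s_\omega$ agree with $s^{(\omega_b)}$ on block $b$. Suppose that $h=\prod_bh_b$, where $|h_b|\le1$ and $h_b$ does not depend on block $b$. Then $k+1$ applications of Cauchy–Schwarz give

$$
|\mathbb E\,h\overline G|^R\le\mathbb E\prod_\omega\mathcal C^{|\omega|}G(s_\omega), \tag{B1}
$$

where $\mathcal C$ denotes complex conjugation.

*Hypercontractivity* [12]. Let $s$ be uniform, and obtain $s'$ by resampling each coordinate independently with probability $\lambda$. Every real function $g$ satisfies

$$
\mathbb E\,g(s)g(s')\le\big(\mathbb E|g|^{2-\lambda}\big)^{2/(2-\lambda)}. \tag{B2}
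$$

*Proof of Theorem 1.* We may assume $T<K$. Let $J$ contain the $T$ largest masses, and put $S=[K]\setminus J$. Then $\mu_u\le\beta:=2/T$ on $S$. In this proof all mode indices, including those of the vector $\phi$, are restricted to $S$.

*Step 1 (removing the phase).* Put $G_{\mathbf j}(s)=y(\mathbf j)\cdot\phi(s)$. By the definition of $\phi$,

$$
\mu(S)=\mathbb E_{\mathbf j}\mathbb E_s\,\psi(s^{\mathbf j})\overline{G_{\mathbf j}(s)}.
$$

Assign all $N$ qubits independently and uniformly to $k+1$ blocks. Every monomial of $f(s^{\mathbf j})$ misses a block, so Eq. (B1) applies to $h(s)=\psi(s^{\mathbf j})$. Jensen's inequality and Eq. (A4) give

$$
\mu(S)^R\le\mathbb E\,\mathbb E_\xi\prod_\omega(\xi\cdot a_\omega)+o(1),\qquad a_\omega=\mathcal C^{|\omega|}\phi(s_\omega).
$$

The outer expectation includes the choice of blocks.

*Step 2 (reduction to a conditional second moment).* The moment–cumulant formula reads

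$$
\mathbb E_\xi\prod_\omega(\xi\cdot a_\omega)=\sum_{\mathcal P}\prod_{E\in\mathcal P}\Big(\mathrm{cum}_{|E|}\sum_u\prod_{\omega\in E}a_{\omega,u}\Big).
$$

Here $\mathcal P$ ranges over partitions of $\{0,1\}^{k+1}$ into cells of even size, and $\mathrm{cum}_r$ is the $r$th cumulant of a uniform sign. Every factor is bounded, by Eq. (A3).

In each term choose one cell $E$ and distinct $\omega,\omega'\in E$. The corresponding factor is bounded by a constant times

$$
\Big|\sum_ua_{\omega,u}a_{\omega',u}\Big|\quad(|E|=2),\qquad\Big(\sum_u|a_{\omega,u}|^2|a_{\omega',u}|^2\Big)^{1/2}\quad(|E|\ge4). \tag{B3}
$$

Let $V$ be a block at which $\omega$ and $\omega'$ differ. It contains each qubit independently with probability $\lambda=1/(k+1)$. Let $\Gamma(s)$ be the average of $\phi(s)\phi(s)^\dagger$ over the coordinates in $V$, with the others fixed.

The restrictions of $s_\omega$ and $s_{\omega'}$ to $V$ are independent. Averaging over them, the square of either expression in Eq. (B3) has mean at most $\|\Gamma(s_\omega)\|_F\|\Gamma(s_{\omega'})\|_F$. Therefore

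$$
\mu(S)^R\le C\big(\mathbb E_{V,s}\|\Gamma(s)\|_F^2\big)^{1/2}+o(1). \tag{B4}
$$

*Step 3 (diagonal entries).* Apply Eq. (B2) to $g=|\phi_u|^2\le2$. Since $2/(2-\lambda)=1+1/(2k+1)$,

$$
\mathbb E_{V,s}\sum_u\Gamma_{uu}^2\le2\sum_u\mu_u^{1+1/(2k+1)}\le4\beta^{1/(2k+1)}. \tag{B5}
$$

*Step 4 (reading the mode from one block).* Define

$$
o'_u(x)=\frac1{\lambda n}\sum_{j\in V\cap[n]}c_{uj}x_j,\qquad\phi'_u=o'_u(Z)^d\psi,
$$

and form $\Gamma'$ from $\phi'$ in the same way as $\Gamma$ from $\phi$.

For fixed $x$, the difference $\Delta_u=o'_u-o_u$ is a sum of $n$ independent centered terms of size $O(1/n)$. Hence $\mathbb E_V\Delta_u^{2r}\le Cn^{-r}$ for $r\le d$. Using $|o_u'^d-o_u^d|\le C(|o_u|^{d-1}|\Delta_u|+|\Delta_u|^d)$ and Lemma 1, we obtain

$$
\mathbb E_{V,s}\|\phi'-\phi\|^2=\mathbb E_{x\sim q}\mathbb E_V\sum_u(o_u'^d-o_u^d)^2\le C(n^{-1}+Kn^{-d})=o(1). \tag{B6}
$$

Suppose that $V$ is representative. Give each tuple in $(V\cap[n])^r$ weight $(\lambda n)^{-r}$, and apply Eq. (A1) with $\Lambda=(1+2\gamma)^r$ and $\tau=(2\gamma)^r$. The cases $r=d/2$ and $r=d$ give, for large $n$,

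$$
\sum_uo'_u(x)^d\le2\quad\text{for all }x,\qquad\|\phi'(s)\|^2\le2\quad\text{for all }s.
$$

Fixing the coordinates outside $V$ leaves a normalized state on $V$, because $|\psi|=1$. The operators $o'_u(Z)$ act only on $V$. Thus $\Gamma'_{uv}$ is the expectation of $o_u'^do_v'^d$ in that state. These entries are nonnegative and sum to at most $4$. Since $\Gamma'$ is positive semidefinite, its largest entry is on the diagonal, and

$$
\|\Gamma'\|_F^2\le4\max_u\Gamma'_{uu}.
$$

*Step 5 (conclusion).* For representative $V$, put $e=\|\Gamma-\Gamma'\|_F$. Then

$$
\|\Gamma\|_F^2\le8\max_u\Gamma_{uu}+8e+2e^2.
$$

Also $\|\phi\phi^\dagger-\phi'\phi'^\dagger\|_F\le3\|\phi-\phi'\|$, so the terms involving $e$ have mean $o(1)$ by Eq. (B6). The other sets $V$ contribute $o(1)$, because $\|\Gamma\|_F\le2$ always. Equation (B5) now gives

$$
\mathbb E\|\Gamma\|_F^2\le16\beta^{1/(4k+2)}+o(1).
$$

Substitution into Eq. (B4) proves the theorem with $\alpha=1/[(8k+4)R]$. ∎

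## Appendix C: Proof of the exact capacity

A *phase of degree at most $r$* on $\{0,1\}^M$ is a function

$$
g(\omega)=\exp\Big(i\sum_{|A|\le r}t_A\prod_{b\in A}\omega_b\Big),\qquad t_A\in\mathbb R/2\pi\mathbb Z.
$$

These functions form a compact set, being a continuous image of a torus. They obey the usual Reed–Muller distance bound.

**Lemma 2.** *A phase of degree at most $r$ is either identically $1$ or differs from $1$ on a fraction at least $2^{-r}$ of the cube.*

*Proof.* Choose a maximal $A$ with $t_A\ne0$. For every setting of the other variables, the alternating sum of the exponent's polynomial over the variables in $A$ equals $\pm t_A$. Each such subcube therefore contains a point where $g\ne1$. ∎

Step 2 below is a complex-valued variant of the Friedgut–Kalai–Naor theorem [13]. Step 3 uses random subcubes of the kind employed in local correction [14]. We prove what is needed of both.

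*Proof of Theorem 3.* Suppose that the theorem fails for some $\delta$. Then there is a sequence of instances with $n\to\infty$ and $\mu([K])\to1$, in which

$$
\mu([K]\setminus J)>\delta\qquad\text{whenever }|J|\le2^{k-1}. \tag{C1}
$$

In this proof $o(1)$ refers to that sequence.

*Step 1 (linearization).* Put $G_{\mathbf j}(s)=y(\mathbf j)\cdot\phi(s)$, now using all $K$ modes, and let

$$
\mathcal E(s)=\mathbb E_{\mathbf j}|\psi(s^{\mathbf j})-G_{\mathbf j}(s)|^2.
$$

Expanding the square and using Eq. (A4) gives $\mathcal E(s)=1-\|\phi(s)\|^2+o(1)$. Hence $\mathbb E_s\mathcal E(s)=o(1)$.

*Step 2 (at most two modes at a point).* Consider strings $s$ with $\mathcal E(s)=o(1)$. Then $\|\phi(s)\|=1+o(1)$ and $\mathbb E_{\mathbf j}(|G_{\mathbf j}|-1)^2=o(1)$. The sixth moment of $|G_{\mathbf j}|$ is bounded by Eq. (A4), because $R\ge8$. Cauchy–Schwarz therefore gives $\mathbb E_{\mathbf j}(|G_{\mathbf j}|^2-1)^2=o(1)$.

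For independent signs,

$$
\mathbb E_\xi(|\xi\cdot\phi|^2-1)^2=(\|\phi\|^2-1)^2+2\tau,\qquad\tau:=\sum_{u\ne v}\big(\operatorname{Re}\phi_u\overline{\phi_v}\big)^2.
$$

Equation (A4) thus implies $\tau=o(1)$.

Regard each $\phi_u$ as a vector in $\mathbb R^2$. Among three lines in the plane, two meet at an angle at most $\pi/3$. The third largest modulus $t$ consequently satisfies $t^4/4\le\tau$.

Delete the two largest entries, and let $h$ be the sum of the remaining squared moduli. The $2\times2$ matrix $\sum_u\phi_u\phi_u^{\mathsf T}$, summed over the remaining entries, has trace $h$. Its squared Frobenius norm is at least $h^2/2$ and at most $\tau+t^2h$. Hence $h=o(1)$.

*Step 3 (a subcube that preserves the masses).* Fix $M$ with $2^{k+2}/\sqrt M\le\delta^2/4$. Assign the qubits independently and uniformly to $M+2$ blocks $V_1,\dots,V_M,V_+,V_-$, and draw a uniform $s$. For $\omega\in\{0,1\}^M$, let $s_\omega$ now denote $s$ with the whole block $V_b$ flipped whenever $\omega_b=1$. The blocks $V_\pm$ are never flipped in this way.

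Put $\nu_u=\mathbb E_\omega|\phi_u(s_\omega)|^2$. For fixed $\omega,\omega'$, the strings $s_\omega,s_{\omega'}$ are uniform, and their coordinate pairs are independent with correlation

$$
r=1-\frac{2|\omega\oplus\omega'|}{M+2}.
$$

The Walsh expansion bounds the covariance of a real function at these two strings by $|r|$ times its variance. Since $\mathbb E_{\omega,\omega'}r^2=(M+4)/(M+2)^2\le1/M$, Eq. (A3) gives

$$
\mathbb E\|\nu-\mu\|_2^2\le4/\sqrt M.
$$

By Markov's inequality and Cauchy–Schwarz, with probability at least $1/2$,

$$
|\nu(J)-\mu(J)|\le\delta/2\qquad\text{for all }|J|\le2^{k-1}. \tag{C2}
$$

With probability $1-o(1)$, both $V_\pm$ are representative and $\mathcal E(s_\omega)=o(1)$ at all $2^M$ vertices. Fix blocks and a string $s$ having all these properties.

Let $I$ collect the indices of the two largest entries of $\phi(s_\omega)$ over all vertices. Then $|I|\le2^{M+1}$. Pass to a subsequence on which $I$, after relabeling, is fixed and $\phi_u(s_\omega)\to a_u(\omega)$ for $u\in I$. By Step 2, each $a(\omega)$ is a unit vector with at most two nonzero entries.

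For $\xi\in\{\pm1\}^I$, define $F_\omega(\xi)=\sum_{u\in I}\xi_ua_u(\omega)$. The entries outside $I$ have norm $o(1)$, so Eq. (A4) gives

$$
\mathbb E_{\mathbf j}\sum_\omega\big|\psi(s_\omega^{\mathbf j})-F_\omega(y(\mathbf j)|_I)\big|^2=o(1). \tag{C3}
$$

*Step 4 (lowering the degree).* Fix the last $d-2$ entries $\mathbf j_0$ of the tuple so that the conditional mean in Eq. (C3) remains $o(1)$. Call $(c_{uj})_{u\in I}$ the pattern of the visible qubit $j$. Expanding the indicator of a pattern and using Eq. (A5) shows that every pattern occurs on at least

$$
(2^{-|I|}-2\gamma)\frac n{M+2}=\Omega(n)
$$

qubits in each of $V_+$ and $V_-$.

For each $\xi$, independently choose a uniform qubit $j_\xi\in V_+$ with pattern $\xi\,y(\mathbf j_0)|_I$, and a uniform qubit $j'_\xi\in V_-$ with pattern $\xi$. Products of patterns are entrywise. Each pair $(j_\xi,j'_{\xi'})$ is uniform on a subset of $[n]^2$ of constant density, and there are boundedly many pairs. By Eq. (C3), some choice satisfies

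$$
\Psi_{\xi,\xi'}(\omega):=\psi\big(s_\omega^{(j_\xi,\,j'_{\xi'},\,\mathbf j_0)}\big)\longrightarrow F_\omega(\xi\xi')
$$

for all $\xi,\xi',\omega$. In particular, $|F_\omega|=1$.

Write $\mathbf 1$ for the all-ones pattern, and consider the ratios

$$
\frac{\Psi_{\xi,\mathbf 1}}{\Psi_{\mathbf 1,\mathbf 1}},\qquad\frac{\Psi_{\xi,\mathbf 1}\Psi_{\mathbf 1,\xi}}{\Psi_{\mathbf 1,\mathbf 1}\Psi_{\xi,\xi}}.
$$

Every gate missing $V_+$ cancels in the first ratio. Each remaining gate meets at most $k-1$ of the blocks $V_1,\dots,V_M$, so this ratio is a phase of degree at most $k-1$ in $\omega$. In the second ratio, only gates meeting both $V_+$ and $V_-$ remain, so its degree is at most $k-2$.

Take $\xi$ to be $-1$ only at $u$, and pass to the limit using compactness. We find that

$$
g_u(\omega):=\frac{F_\omega(\xi)}{F_\omega(\mathbf 1)}=1-\frac{2a_u(\omega)}{\sum_va_v(\omega)}
$$

is a phase of degree at most $k-1$, and that $g_u^2$ is a phase of degree at most $k-2$.

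*Step 5 (counting modes).* Because $a(\omega)$ has at most two nonzero entries, there are three cases:

- If $a_u(\omega)=0$, then $g_u(\omega)=1$.
- If $a_u(\omega)$ is the only nonzero entry, then $g_u(\omega)=-1$.
- If $a_u(\omega)$ is one of two nonzero entries, then $g_u(\omega)^2\ne1$.

Let each vertex divide the weight $2^{-M}$ equally among its nonzero entries, and let $J$ be the set of modes receiving positive weight. Fix $u\in J$.

If $g_u^2$ is not identically $1$, Lemma 2 shows that $u$ is one of two entries on a fraction at least $2^{2-k}$ of the vertices. Otherwise $u$ is alone whenever it occurs, and Lemma 2 applied to $g_u$ shows that it occurs on a fraction at least $2^{1-k}$. In both cases $u$ receives weight at least $2^{1-k}$. The total weight is $1$, so $|J|\le2^{k-1}$.

Finally, $\nu(J)\to\mathbb E_\omega\|a(\omega)\|^2=1$. Equation (C2) and $\mu([K])\to1$ give $\mu([K]\setminus J)\le\delta/2+o(1)$, which contradicts Eq. (C1). ∎
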